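# Procrastination in Large Load Scheduling Markets

Claude

*Autonomous unpublished manuscript*

### Linear equilibria and the effect of public backlogs on efficiency and risk

## Abstract

We ask when, within his time window, a strategic agent actually buys his load. We work in Huang's linear time-invariant oligopoly market. In every period, $K\ge1$ agents of each window length $1,\dots,L$ arrive with independent zero-mean workloads. They may buy or sell, and the price equals the aggregate demand. Let $\eta=1/(L\sqrt K)$.

When backlogs are public, agents wait for their deadlines. In every stable linear Markov perfect equilibrium, an agent serves all but a fraction $O(\eta)$ of his own workload in his last period. For small $\eta$ there is exactly one such equilibrium. In the stationary open-loop equilibrium, where agents see workloads but not purchases, they instead spread their workloads almost evenly.

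We then determine the variances of aggregate demand and aggregate backlog in both equilibria, with relative error $O(\eta)$. As $L\to\infty$, public backlogs halve the first variance and double the second. Both equilibria lie within a factor $1+O(\eta)$ of the Pareto front of the two variances.

# 1. Introduction

A flexible consumer must acquire a given quantity of a resource before a deadline, and may choose when to do so. If the price depends on aggregate demand, consumers with overlapping windows play a dynamic oligopoly game. Huang [1] and Huang, Roozbehani and Dahleh [2] used this game to show that the market architecture trades efficiency against risk. They solved it explicitly for windows of at most $L=2$ periods. Burra, Singh and Kuri [3] solved a related two-period game with waiting costs.

For general $L$, the thesis [1] passes to a linear time-invariant market in which every type arrives in every period. It derives a fixed point equation for linear Markov perfect equilibria and leaves its solvability open. It also asks whether equilibrium scheduling is Pareto optimal.

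Long windows raise a more basic question: *in which of his periods does an agent buy?* Since he moves the price, one expects him to divide his purchase evenly, as in the classical execution problem [4]. The heuristic strategies in [1, Appendix D.2] are more eager still, with weight at least $1/2$ on the agent's own backlog.

We show that in a large time-invariant market, every stable linear equilibrium has the agent postpone almost his whole workload to his last period. This structure yields existence and uniqueness of such an equilibrium, and the leading terms of its efficiency and risk. The postponement is caused by the observability of backlogs: it disappears when agents cannot react to one another's purchases. For the market of [1], which has $K=1$, the results as $L\to\infty$ are as follows. Here $\sigma^2$ is the variance of the total workload arriving in one period.

| | Public backlogs | Open loop |
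|---|---|---|
| Own workload is served | at the deadline | evenly |
| Variance of aggregate demand | $\sqrt3\,\sigma^2/L^2$ | $2\sqrt3\,\sigma^2/L^2$ |
| Variance of aggregate backlog | $\sigma^2L^2/(4\sqrt3)$ | $\sigma^2L^2/(8\sqrt3)$ |

The closest results on feedback equilibria come from trading games. Micheli, Muhle-Karbe and Neuman [5] construct a closed-loop equilibrium for identical, infinitely lived traders with small price impact. They find it numerically close to the open-loop equilibrium. Fiechtner and Blanchet [6] construct a subgame perfect equilibrium on a common horizon and prove a mean-field limit. Fudenberg and Levine [7] give conditions under which the two equilibrium concepts nearly agree when there are many players. In our market, with its staggered deadlines, they prescribe different schedules however many agents there are.

The economic mechanism is related to the sunshine trading of Admati and Pfleiderer [8], in which an announced order attracts counterparties and is executed more cheaply. Fardeau [9] studies strategic trading around anticipated shocks. Here an agent creates the announcement himself, by carrying a visible backlog up to his deadline. We are not aware of earlier results on this postponement for long windows, or on the resulting factor of two.

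For an operator of a demand response program, the model suggests that disclosure is a design choice alongside the pricing rule. With the price unchanged, it moves a large market along the efficiency-risk front.

Chapter 2 sets up the model. Chapter 3 describes the equilibrium schedules, and Chapter 4 computes their efficiency and risk. Chapter 5 concludes. All proofs are in the Appendix.

# 2. System Model

We use the time-invariant model of [1, Chapter 4] with marginal cost pricing, and allow several agents of each type.

## 2.1. Agents and Pricing

Fix integers $L\ge2$ and $K\ge1$. In each period $t\in\mathbb Z$, exactly $K$ agents of each type $l\in\{1,\dots,L\}$ arrive. An agent $j$ of type $l$ stays for $l$ periods, the last of which is his deadline $T_j$. His demands $u_j(t)\in\mathbb R$ must sum to his workload $d_j$.

Workloads are independent and have mean zero. Their distribution depends only on the type and has variance $\sigma_l^2<\infty$. We assume that $\sigma^2=K\sum_l\sigma_l^2$ is positive.

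The price is the aggregate demand $U(t)=\sum_ju_j(t)$. Agent $j$ minimizes his expected payment $\mathbb E\sum_tu_j(t)U(t)$.

We use the two small parameters
$$\eta=\frac1{L\sqrt K},\qquad \gamma=\frac{\eta}{L}=\frac1{L^2\sqrt K}.$$
The number of agents present is of order $\eta^{-2}$, and $\eta^2\le\gamma$. The letter $C$ and the constants in $O(\cdot)$ and $\asymp$ denote absolute constants. They do not depend on $K$, $L$ or the workload distributions.

## 2.2. System State Evolution

The *position* of an agent is $i=(l,\tau,n)$. Here $l$ is his type, $\tau\le l$ is the number of periods he has left including the current one, and $n\le K$ is a label. The $KL$ positions with $\tau=l$ are the *entry positions*.

Let $\mathbf x(t)$ and $\mathbf u(t)$ list the backlogs and demands by position. Then
$$\mathbf x(t+1)=\mathbf R_1\big(\mathbf x(t)-\mathbf u(t)\big)+\mathbf R_2\mathbf d(t+1),$$
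where $\mathbf R_1$ lowers $\tau$ by one and $\mathbf R_2$ places new workloads in the entry positions. The aggregate backlog is $B(t)=\sum_ix_i(t)$.

## 2.3. Market Architecture with Public Backlogs

In this architecture every agent observes $\mathbf x(t)$, as in [1].

**Definition 1 (Stable linear MPE).** Consider a profile $\mathbf u=\mathbf F\mathbf x$ with $u_i=x_i$ whenever $\tau=1$. It is a *linear Markov perfect equilibrium* (MPE) if, in every state, no agent with $\tau\ge2$ can lower his expected payment by changing his current demand while all other current and future demands follow $\mathbf F$. It is *stable* if $\mathbf R_1(\mathbf I-\mathbf F)$ has spectral radius less than one.

We do not assume that agents with different labels behave alike.

## 2.4. Open-Loop Market Architecture

In this architecture workloads are announced on arrival. Agents cannot condition on their rivals' purchases, either directly or through backlogs and realized prices.

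A *stationary schedule* gives the demand of each position as a time-invariant, square-integrable function of the workloads realized so far, in such a way that all deadlines are met.

**Definition 2 (Open-loop equilibrium).** A stationary schedule is an *open-loop equilibrium* if no agent can lower his expected payment while the demand processes of the others stay fixed. He may deviate to any square-integrable demands that are adapted to the workloads and meet his deadline.

## 2.5. Welfare Metrics

Following [1], efficiency is $-\frac12\mathbb E[U^2]$, and $\mathbb E[B^2]$ is the substitute measure of risk. Both are evaluated in the stationary market. The quantity $\mathbb E[U^2]$ is also the agents' total expected payment per period.

# 3. General $L$ Analysis: Timing of Demand

## 3.1. Equilibrium Strategy with Public Backlogs

Fix a linear profile. The *free path* from $\mathbf x$ is the evolution from state $\mathbf x$ in period $0$ when all later agents arrive with zero workload. These agents still trade.

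The *unit path* of a position $i=(l,\tau,n)$ is the free path from the unit vector $\mathbf e_i$. On this path, let $p^i_s$ be the price in period $s$, and let $\theta^i_s$ be the demand of the agent who starts in position $i$. Thus $\theta_0^i,\dots,\theta^i_{\tau-1}$ sum to one and describe how he serves a unit of his own backlog.

**Proposition 1 (Procrastination).** *For all $L\ge2$ and $K\ge1$, every stable linear MPE satisfies*
$$|p^i_s|\le C\gamma\quad(s\ge0),\qquad |\theta^i_s|\le C\gamma\quad(0\le s\le\tau-2)$$
*at every position $i$. In particular, $\theta^i_{\tau-1}=1+O(\eta)$. In the stationary market,*
$$\sum_j\mathbb E\max_t\big(x_j(t)-d_j\big)^2\le C\eta\,\sigma^2. \tag{1}$$
*The sum is over the agents who arrive in one period, and the maximum is over the periods in which $j$ is present.*

*Proof.* See Appendix A.3.

Since $\sum_j\mathbb E[d_j^2]=\sigma^2$, inequality (1) says that backlogs stay nearly intact until their deadlines. This holds even after we count the trades made in response to other agents' workloads.

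**Proposition 2 (Existence and uniqueness).** *There is an absolute constant $\eta_0>0$ such that exactly one stable linear MPE exists whenever $\eta\le\eta_0$.*

*Proof.* See Appendix A.4.

**Remark 1 (Why agents wait).** On a free path, an agent with two periods left chooses his demand so that
$$U(t)+u_j(t)=U(t+1)+p\,u_j(t+1).$$
Here $p$ is the response of the price to a unit of his backlog in his last period. An extra unit bought today surprises his rivals and raises the price by one. An extra unit left for tomorrow is seen in advance. His rivals sell against it, and it raises the price only by $p=O(\gamma)$. The main work in Proposition 1 is to show that the market is this liquid in *every* stable linear equilibrium.

**Remark 2 (The case $L=2$).** Here the condition in Remark 1 can be solved exactly, with the same $p$ for all expiring positions. After an expiring unit, the price is $p$ and each type 2 agent sells $(1-p)/K$. The next price is $p(1-p)$. Hence $Kp^2=1-p^2$, or $p=\pm(K+1)^{-1/2}$. The positive root agrees with [1, Appendix D.1] at arrival rate one. The negative root gives an unstable linear MPE, so stability cannot be dropped from Proposition 2.

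## 3.2. Open-Loop Equilibrium Strategy

**Proposition 3 (Even spreading).** *For all $L\ge2$ and $K\ge1$, there is exactly one open-loop equilibrium, up to null sets. If $l_j$ denotes the type of agent $j$, then with the conventions of (1),*
$$\sum_j\mathbb E\max_t\Big(x_j(t)-\frac{T_j-t+1}{l_j}\,d_j\Big)^2\le C\eta\,\sigma^2. \tag{2}$$

*Proof.* See Appendix A.5.

# 4. General $L$ Analysis: Efficiency and Risk

## 4.1. Welfare Impacts

Define
$$k_{\rm mp}=\sqrt{\frac{12}{KL^2(L^2-1)}},\qquad k_{\rm ol}=\sqrt{\frac{48}{K(L-1)L(L+1)(L+2)}}.$$

**Proposition 4 (Variances in equilibrium).** *Take $k=k_{\rm mp}$ for any stable linear MPE, and $k=k_{\rm ol}$ for the open-loop equilibrium. Then*
$$\mathbb E[U^2]=\frac{k\sigma^2}{2}\big(1+O(\eta)\big),\qquad \mathbb E[B^2]=\frac{\sigma^2}{2k}\big(1+O(\eta)\big).$$
*Consequently, as $\eta\to0$, both ratios*
$$\frac{\mathbb E[U_{\rm ol}^2]}{\mathbb E[U_{\rm mp}^2]}\qquad\text{and}\qquad\frac{\mathbb E[B_{\rm mp}^2]}{\mathbb E[B_{\rm ol}^2]}$$
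*equal $2\sqrt{L/(L+2)}+O(\eta)$.*

*Proof.* See Appendix A.6.

The ratios tend to $2$ as $L\to\infty$, uniformly in $K$. They stay away from one when $L$ is fixed and $K\to\infty$.

**Remark 3 (Interpretation of the factor two).** In the open-loop market, an agent without a workload sells the excess of the current price over the *average* price in his window. With public backlogs, he sells approximately its excess over the price at his *deadline*.

Suppose that the price falls linearly. The load he carries forward, summed over time, is then proportional to a second moment of his window. In the first case the moment is taken about the midpoint, and is about $l^3/12$. In the second it is taken about the endpoint, and is about $l^3/3$. Shocks spread diffusively along the time axis, so four times the carrying capacity spreads them over twice as many periods.

## 4.2. Distance from the Pareto Front

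The thesis [1] describes the Pareto front by a semidefinite program. With deadlines enforced, the front has a closed form. It is the familiar production-smoothing tradeoff of inventory theory (see, e.g., [10]), and we include the short derivation. The new statement is the second part below.

**Proposition 5 (Asymptotic Pareto optimality).**

1. *Every stationary schedule satisfies*
$$4\,\mathbb E[U^2]\,\mathbb E[B^2]\ge\big(\sigma^2+\mathbb E[U^2]\big)^2.$$
*Equality is attainable for each value of $\mathbb E[U^2]$ in $(0,\sigma^2]$.*

2. *Consider a stable linear MPE or the open-loop equilibrium. If a stationary schedule does at least as well in one of the two variances, then its other variance is at least $1-C\eta$ times that of the equilibrium. Moreover, with $k$ as in Proposition 4, the equilibrium satisfies*
$$\mathbb E[(U-kB)^2]\le C\eta\,k\sigma^2 .$$

*Proof.* See Appendix A.7.

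Thus in a large market both architectures imitate a planner who serves a fixed fraction $k$ of the aggregate backlog in each period. To leading order, the aggregate outcomes differ only in the value of $k$. This answers the optimality question of [1, Chapter 5] asymptotically, for marginal cost pricing.

# 5. Conclusion

In a large time-invariant market with public backlogs, the unique stable linear equilibrium has agents serve their own workloads almost entirely at their deadlines. Aggregate demand is nevertheless smoother than in the open-loop market, where they spread their workloads evenly. For long windows its variance is half as large, and the backlog variance is twice as large.

The results have several limits. The absolute constants produced by the proofs are large, so we give no useful numerical value of $\eta_0$. We do not exclude nonlinear Markov equilibria. The mechanism also uses the agents' freedom to sell, and we have not treated sign constraints on demand.

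Two extensions seem natural. With random arrivals, one could study the effect of procrastination on demand spikes directly, without the substitute risk measure. One could also ask whether partial disclosure of backlogs reaches the points of the front between $k_{\rm mp}$ and $k_{\rm ol}$.

# Appendix A. Proofs

Sequences are indexed by $\mathbb Z_+=\{0,1,\dots\}$. We write $\|\cdot\|$ for the $\ell^2$ norm and its operator norm.

## A.1. Networks on the Time Axis

A *network* consists of symmetric weights $w(s,t)\ge0$, for distinct $s,t\in\mathbb Z_+$, and a nonincreasing sequence $(w_a)_{a\ge1}$ that vanishes for $a\ge L$. We require:

- **(N1)** $w(s,t)\ge w_{|s-t|}$, with equality if $\max(s,t)\ge L$.
- **(N2)** $w_a\ge KL/8$ for $a\le L/2$.
- **(N3)** $\sum_tw(s,t)\le KL^2$ for every $s$.

Its Laplacian is $(\mathcal Lh)_s=\sum_tw(s,t)(h_s-h_t)$. We put $\|h\|_w^2=\|h\|^2+\langle h,\mathcal Lh\rangle$.

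The first lemma is a discrete inequality of Agmon type.

**Lemma 1.** *Let $h\in\ell^2$ and $m\ge1$. Put $D_a=\sum_t(h_{t+a}-h_t)^2$ and $\bar D=\frac1m\sum_{a=1}^mD_a$. Then*
$$\|h\|_\infty^2\le12\bar D+\frac{10}{m}\|h\|\sqrt{\bar D}. \tag{3}$$
*For every network,*
$$\|h\|_\infty^2\le C\gamma\|h\|_w^2. \tag{4}$$

*Proof.* The triangle inequality gives $D_a\le2D_{a'}+2D_{|a-a'|}$. Averaging over $a'=1,\dots,m$ yields
$$D_a\le6\bar D\qquad(a\le m). \tag{5}$$
For any $t$,
$$\sum_{s=t}^{t+m-1}h_s^2=\sum_{s\ge t}(h_s^2-h_{s+m}^2)\le2\|h\|\sqrt{D_m}.$$
So some $s\in[t,t+m)$ has $h_s^2\le2\|h\|\sqrt{6\bar D}/m$. Also $(h_t-h_s)^2\le6\bar D$. These two bounds give (3).

For (4), take $m=\lfloor L/2\rfloor\ge L/3$. By (N1) and (N2), $\bar D\le24\eta^2\langle h,\mathcal Lh\rangle$. Now use $\eta^2\le\gamma$ and $\eta/m\le3\gamma$. ∎

**Lemma 2.** *Given a network, let $k=(\sum_aa^2w_a)^{-1/2}$. Let $f$ be a probability vector on $\{0,\dots,L-1\}$, and put*
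$$U=(I+\mathcal L)^{-1}f,\qquad B_t=1-\sum_{s<t}U_s .$$
*Then $k\asymp\gamma$ and $\|U\|_w^2+\|U\|_\infty\le C\gamma$. Moreover,*
$$\|U\|^2=\frac k2\big(1+O(\eta)\big),\qquad\|B\|^2=\frac1{2k}\big(1+O(\eta)\big).$$

*Proof.* Conditions (N1)–(N3) give $\sum_aa^2w_a\asymp KL^4$, so $k\asymp\gamma$. We have $\|U\|_w^2=\langle f,U\rangle\le\|U\|_\infty$, and (4) bounds both sides by $C\gamma$.

With $q=KL^2$, the matrix $Q=I-\mathcal L/q$ is symmetric and stochastic. Expanding $\big((1+q)I-qQ\big)^{-1}$ in a geometric series shows that $U\in\ell^1$.

*The symbol.* For $\omega\in(0,\pi]$, define
$$c_t=\cos\omega(t+\tfrac12),\quad \hat U=\langle U,c\rangle,\quad \psi=\sum_aw_a|1-e^{\mathrm i a\omega}|^2,\quad \mu=\min(1,L^2\omega^2).$$
Let $m=\lfloor L/2\rfloor$. The argument for (5) also applies to the numbers $|1-e^{\mathrm i a\omega}|^2$. The one with $a=\min(m,\lfloor\pi/\omega\rfloor)$ is at least $\mu/C$. Together with (N2), this gives the first inequality in
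$$\mu\le C\eta^2\psi,\qquad 0\le\frac{\omega^2}{k^2}-\psi\le\mu\,\frac{\omega^2}{k^2}. \tag{6}$$
The other two follow from $0\le y^2-4\sin^2(y/2)\le\min(y^2,y^4)$.

*The transform of $U$.* Let $\mathcal L'$ be the Laplacian with the reflected weights $w'(s,t)=w_{|s-t|}+w_{s+t+1}$. Since $c_{-1-t}=c_t$, we have $\mathcal L'c=\psi c$.

By (N1) and the monotonicity of $w_a$, the difference $w-w'$ vanishes unless $s,t<L$, and $|w-w'|\le w$. Pairing $(I+\mathcal L)U=f$ with $c$ therefore gives
$$(1+\psi)\hat U=\langle f,c\rangle-\sum_{s<t<L}(w-w')(s,t)\,(U_s-U_t)(c_s-c_t).$$
For $t<L$ we have $0\le1-c_t\le2\mu$, so $\langle f,c\rangle=1+O(\mu)$. By Cauchy–Schwarz and (N3), the last sum has absolute value at most
$$2\mu\|U\|_w\sqrt{KL^3}\le C\mu\,\eta^{-1/2}.$$
Using (6), we obtain
$$\Big|\hat U-\frac1{1+\psi}\Big|\le C\eta^{3/2}\frac{\psi}{1+\psi}.$$

Let $G=k^2/(k^2+\omega^2)$. Again by (6),
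$$0\le\frac1{1+\psi}-G\le\frac{\mu}{1+\psi}(1-G)\le C\eta^2(1-G).$$
In particular $\psi/(1+\psi)\le1-G$. Hence
$$|\hat U-G|\le C\eta^{3/2}(1-G). \tag{7}$$

*The two norms.* Parseval's identity gives $\|U\|^2=\frac2\pi\int_0^\pi\hat U^2$. We have $\frac2\pi\int_0^\infty G^2=k/2$ and $\frac2\pi\int_0^\infty G=k$. By (7),
$$\|U\|^2=\frac k2+O\big(k^4+\eta^{3/2}k+\eta^3\big).$$
The error is $O(\eta k)$, because $\eta^2\le\gamma$.

Next let
$$\beta(\omega)=\frac{\cos(\omega/2)-\hat U}{2\sin(\omega/2)}.$$
By (7), $\beta=\frac{1-G}{\omega}\big(1+O(\eta^{3/2})\big)+O(\omega)$, so $\beta$ is bounded. The identity $\sin\omega t=2\sin(\omega/2)\sum_{s<t}c_s$ shows that $B_t=\frac2\pi\int_0^\pi\beta\sin\omega t\,d\omega$ for $t\ge1$. Since $\frac2\pi\int_0^\infty(1-G)^2\omega^{-2}d\omega=1/(2k)$, we get
$$\|B\|^2=1+\frac2\pi\int_0^\pi\beta^2=\frac1{2k}\big(1+O(\eta^{3/2})\big)+O(1).$$
As $k=O(\eta)$, the lemma follows. ∎

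## A.2. Equilibrium Conditions

Fix a linear profile and a free path from $\mathbf x$. Write $U_t$ for the price on this path. For an agent $j$ with $T_j\ge0$, we use the following notation:

- $W_j$ is the set of periods $t\ge0$ in which he is present.
- $x_j$ is his initial backlog, which is zero if he arrives after period $0$.
- $V_j(\mathbf x)=\sum_{t\in W_j}u_j(t)U_t$ is his payment, a quadratic form in $\mathbf x$.

We identify the agents present in period $0$ with their positions, and set $g^i=V_i(\mathbf e_i)=\sum_{s<\tau}\theta^i_sp^i_s$.

An *edge* is a pair $(j,t)$ with $t\in W_j$ and $t<T_j$. Given an edge, let $i$ be the position of $j$ in period $t+1$. For $t<s\le T_j$, write
$$\theta^j_{ts}=\theta^i_{s-t-1},\qquad p^j_{ts}=p^i_{s-t-1},\qquad g^j_t=g^i .$$

Suppose that $j$ buys an extra amount $\xi$ in period $t$. Then $U_t$ rises by $\xi$, and the next state changes by $-\xi\mathbf e_i$. His payment changes by
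$$\xi\Big[U_t+u_j(t)-\sum_{t<s\le T_j}\big(\theta^j_{ts}U_s+p^j_{ts}u_j(s)\big)\Big]+(1+g^j_t)\xi^2. \tag{8}$$
Future workloads only add zero-mean terms to $U_s$ and $u_j(s)$. So (8) is also the change in his expected payment in the random market. The profile is therefore an MPE if and only if, on every edge of every free path, $1+g^j_t\ge0$ and
$$U_t+u_j(t)=\sum_{t<s\le T_j}\big(\theta^j_{ts}U_s+p^j_{ts}u_j(s)\big). \tag{9}$$

We now put (9) in operator form. On edges, define $v_{jt}=u_j(t)$ and $(\nabla h)_{jt}=h_t-h_{T_j}$. Let $f_s=\sum_{j:T_j=s}x_j$. Eliminate each $u_j(T_j)$ by the deadline constraint, and use $\sum_s\theta^j_{ts}=1$. The definition of $U$ and condition (9) become
$$U=f+\nabla^*v,\qquad(I-\Theta)\nabla U+(I-P)v=b. \tag{10}$$
Here $\Theta$ and $P$ are block diagonal, with one block of size less than $L$ for each agent. For agent $j$,
$$\Theta_{ts}=\theta^j_{ts}\mathbf 1_{s>t},\qquad P_{ts}=p^j_{ts}\mathbf 1_{s>t}-p^j_{tT_j},\qquad b_{jt}=p^j_{tT_j}x_j .$$

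For $1\le a<L$, exactly $K(L-a)$ agents are present in period $t$ and have deadline $t+a$. Hence $\nabla^*\nabla$ is the Laplacian of the network
$$w(s,t)=w_{|s-t|},\qquad w_a=K(L-a)_+,\qquad \sum_aa^2w_a=k_{\rm mp}^{-2}. \tag{11}$$
We use this network whenever we discuss an MPE.

**Lemma 3.** *In a stable linear MPE the following hold.*

(a) *If $x_j=0$, there is a vector $\xi$ on the edges of $j$ such that $v_j=-(I-\Theta_j^{\top})\xi$ and $\|\xi\|^2\le-V_j(\mathbf x)$. Here $v_j$ and $\Theta_j$ are the blocks of agent $j$.*

(b) *On every unit path, $\|U\|^2+\sum_{j,t}u_j(t)^2\le2$, and $|x_j(t)|\le\sqrt2$ for all $j$ and $t$.*

*Proof.* (a) Since $x_j=0$, agent $j$ can refrain from trading altogether. Consider the strategies "do not trade before period $t$, then follow $\mathbf F$". Consecutive ones differ by a one-shot deviation, whose size we call $\xi_t$.

By (8) and (9), this deviation raises his payment by $(1+g^j_t)\xi_t^2$. It changes his demand by $\xi_t$ in period $t$, and by $-\theta^j_{ts}\xi_t$ in each period $s>t$. Summing over $t$ gives
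$$0=V_j(\mathbf x)+\sum_t(1+g^j_t)\xi_t^2,\qquad0=v_j+(I-\Theta_j^\top)\xi .$$
In particular, $V_j(\mathbf x)\le0$ whenever $x_j=0$.

Free paths decay geometrically, so we may add up all payments:
$$\sum_jV_j(\mathbf x)=\|U\|^2. \tag{12}$$
At $\mathbf x=\mathbf e_i$, every term other than $V_i$ is nonpositive. Hence $g^i\ge0$ for every position $i$, and (a) follows.

(b) For an agent present in period $0$, expanding the quadratic form gives
$$x_j\,\partial_jV_j(\mathbf x)=V_j(\mathbf x)-V_j(\mathbf x-x_j\mathbf e_j)+V_j(\mathbf e_j)x_j^2\ge V_j(\mathbf x).$$
Later agents have $V_j\le0$. So (12) yields $\sum_jx_j\partial_jV_j(\mathbf x)\ge0$ in every state.

The right side of (9) is the derivative $\partial_jV_j$ at the state of period $t+1$. On a free path, only agents with an edge in period $t$ can have a nonzero backlog in period $t+1$. Therefore
$$\sum_jx_j(t+1)\big(U_t+u_j(t)\big)\ge0 .$$

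Index vectors by agents, and let $\Phi(z)=\sum_jz_j^2+(\sum_jz_j)^2$. Since $x(t)=x(t+1)+u(t)$, the last inequality says that
$$\Phi(x(t))\ge\Phi(x(t+1))+\Phi(u(t)).$$
Sum over $t$ and use $\Phi(\mathbf e_i)=2$. ∎

## A.3. Proof of Proposition 1

Let $\epsilon=\max_i\sup_s|p^i_s|$. By Lemma 3(b), $\epsilon\le\sqrt2$. For $1\le a<L$, let $\vartheta_a$ be the maximum of $|\theta^i_{\tau-1-a}|$ over positions with $\tau>a$. Thus $|\theta^j_{ts}|\le\vartheta_{T_j-s}$ for $s<T_j$.

We use one matrix fact. If $A$ is strictly triangular of size at most $m$, with entries bounded by $\alpha$, then
$$\|A\|\le m\alpha,\qquad\|(I-A)^{-1}\|\le1+m\alpha e^{m\alpha}. \tag{13}$$
Indeed, the entries of $A^n$ are at most $\alpha^nm^{n-1}/(n-1)!$ in absolute value.

**Step 1: own demand is controlled by the price response.** On the unit path of $i$, apply (9) to agent $i$, whose deadline is $T=\tau-1$. Substituting $u_i(T)=x_i(t+1)-\sum_{t<s<T}\theta^i_s$ gives
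$$\theta^i_t=U_T-U_t+p^i_{tT}x_i(t+1)+\sum_{t<s<T}\Big[\theta^i_{ts}(U_s-U_T)+(p^i_{ts}-p^i_{tT})\theta^i_s\Big].$$
By Lemma 3(b), this implies $\vartheta_a\le4\epsilon\big(1+\sum_{a'<a}\vartheta_{a'}\big)$. By induction,
$$\vartheta_a\le4\epsilon\,e^{4a\epsilon}. \tag{14}$$

**Step 2: $L\epsilon\le C$.** We may assume that $\epsilon>4/L$. Then $m=\lceil1/\epsilon\rceil$ satisfies $m\le L/2$ and $m\epsilon\le3$.

Fix a unit path and an agent $j$. On his edges with $t\ge T_j-m$, condition (9) is the closed triangular system
$$\big((I-\Theta)\nabla U\big)_{jt}=-u_j(t)+\sum_{t<s\le T_j}p^j_{ts}u_j(s).$$
By (14), the entries of $\Theta$ that occur here are at most $C/m$ in absolute value. Also $|p^j_{ts}|\le3/m$. So by (13), the sum of $(U_t-U_{T_j})^2$ over these edges is at most $C\sum_su_j(s)^2$.

Sum over $j$ and apply Lemma 3(b). In the notation of Lemma 1 with $h=U$,
$$\sum_{a\le m}K(L-a)D_a\le C,\qquad\text{and so}\qquad\bar D\le\frac C{Lm}\le\frac{C\epsilon}L .$$
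Now apply (3), using $\|U\|\le\sqrt2$ and $1/m\le\epsilon$, and maximize over unit paths. This gives
$$\epsilon^2\le C\epsilon/L+C\epsilon\sqrt{\epsilon/L}.$$
Thus $L\epsilon\le C+C\sqrt{L\epsilon}$, which proves the claim.

**Step 3: $\epsilon\le C\gamma$.** By Step 2 and (14), $\vartheta_a\le C\epsilon$ for all $a$. Hence the operators $\Theta$ and $P$ have norm at most $C$, and by (13) so does $(I-\Theta)^{-1}$.

Consider the unit path of $i$. For $j\ne i$ we have $b_j=0$. So (10) and Lemma 3(a) give
$$\|(\nabla U)_j\|^2+\|v_j\|^2\le C\|v_j\|^2\le C\big(-V_j(\mathbf e_i)\big).$$
In words, price variation within an agent's window forces him to make a profit. By (12), these profits are all paid by agent $i$:
$$\|U\|^2+\sum_{j\ne i}\big(-V_j(\mathbf e_i)\big)=g^i\le\epsilon\sum_s|\theta^i_s|\le C\epsilon .$$
The block of agent $i$ satisfies $\|(\nabla U)_i\|^2+\|v_i\|^2\le CL\epsilon^2\le C\epsilon$. Altogether, $\|U\|_w^2+\|v\|^2\le C\epsilon$.

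By (4), $\epsilon^2\le C\gamma\epsilon$. Hence $\epsilon\le C\gamma$ and $\vartheta_a\le C\gamma$. Moreover, on every unit path,
$$\|U\|_w^2+\|v\|^2\le C\gamma. \tag{15}$$

**Step 4: the stationary market.** The stationary process is the sum of the time-shifted unit paths of the entry positions, each multiplied by its workload. Mark the unit path of an entry position $i$ by a superscript, and let $\sigma_i^2$ be the variance of its type. The workloads are independent and centered, so
$$\mathbb E[U^2]=\sum_i\sigma_i^2\|U^{(i)}\|^2,\qquad\mathbb E[B^2]=\sum_i\sigma_i^2\|B^{(i)}\|^2. \tag{16}$$

The agents who arrive in one period together occupy each position exactly once. So the same computation and (15) give
$$\sum_j\sum_{t<T_j}\mathbb E[u_j(t)^2]=\sum_i\sigma_i^2\|v^{(i)}\|^2\le C\gamma\sigma^2 .$$
Finally, $x_j(t)-d_j=-\sum_{s<t}u_j(s)$. Cauchy–Schwarz and $L\gamma=\eta$ yield (1). ∎

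## A.4. Proof of Proposition 2

A *kernel* $\kappa$ is an arbitrary array of numbers $(p^i_s)_{0\le s\le\tau-1}$ and $(\theta^i_s)_{0\le s\le\tau-2}$, given for all positions $i$. We complete it by choosing $\theta^i_{\tau-1}$ so that $\sum_s\theta^i_s=1$. Its norm is
$$|\kappa|=\max\Big(\max_{i,s}|p^i_s|,\ \tfrac14\max_{i,\;s\le\tau-2}|\theta^i_s|\Big).$$
A kernel and an initial state define the linear system (10).

Given $\kappa$, we solve (10) from each state $\mathbf e_i$. Let $\Gamma(\kappa)$ be the kernel formed by the resulting prices $U_s$ and own demands $v_{is}$. For $\kappa=0$, the solution is $U=(I+\mathcal L)^{-1}f$ and $v=-\nabla U$. So Lemma 2 gives $|\Gamma(0)|\le C_1\gamma$ for an absolute constant $C_1$.

Fix an absolute constant $r\ge2C_1$ that also exceeds the constant in Proposition 1. We show that, for small $\eta$, the map $\Gamma$ is well defined and contracting on the ball $|\kappa|\le r\gamma$.

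**Solvability.** On this ball, $\Theta$ and $P$ have norm $O(\eta)$, both on $\ell^2$ and on $\ell^\infty$. For small $\eta$, the operator $M=(I-P)^{-1}(I-\Theta)$ therefore satisfies $\|M-I\|\le\frac12$. Eliminating $v$ from (10) gives
$$(I+\nabla^*M\nabla)U=f+\nabla^*(I-P)^{-1}b .$$
The quadratic form of the operator on the left is at least $\frac12\|U\|_w^2$. By the Lax–Milgram theorem, (10) has exactly one square-summable solution for any $f\in\ell^1$ and any $b\in\ell^2$. Pairing with $U$ and using (4) gives
$$\|U\|_w+\|v\|\le C\big(\sqrt\gamma\,\|f\|_1+\|b\|\big). \tag{17}$$

From the state $\mathbf e_i$ we have $\|f\|_1=1$ and $\|b\|\le C\gamma\sqrt L\le C\sqrt\gamma$. Hence $\|U\|_w+\|v\|\le C\sqrt\gamma$, and $\|U\|_\infty\le C\gamma$ by (4). The second equation of (10) then gives $\|v\|_\infty\le C\gamma$.

**Contraction.** Take kernels $\kappa$ and $\tilde\kappa$ in the ball, at distance $\delta$, and their solutions from $\mathbf e_i$. The differences $U-\tilde U$ and $v-\tilde v$ solve (10) for the kernel $\kappa$, with $f=0$ and right side
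$$b'=(b-\tilde b)+(\Theta-\tilde\Theta)\nabla\tilde U+(P-\tilde P)\tilde v .$$
The bounds just proved give
$$\|b'\|\le\delta\sqrt L+CL\delta\sqrt\gamma\le C\delta\sqrt L,\qquad\|b'\|_\infty\le(1+C\eta)\delta .$$
By (17) and (4), $\|U-\tilde U\|_\infty\le C\sqrt\eta\,\delta$. The second equation of (10) then gives $\|v-\tilde v\|_\infty\le(1+C\sqrt\eta)\delta$.

Because of the factor $\frac14$ in the norm, $|\Gamma(\kappa)-\Gamma(\tilde\kappa)|\le\delta/2$ for small $\eta$. Since $|\Gamma(0)|\le r\gamma/2$, the map $\Gamma$ sends the ball into itself. It has a unique fixed point $\kappa^*$ there.

**Uniqueness.** By Proposition 1, the kernel of any stable linear MPE lies in the ball. Its unit paths are square-summable solutions of (10), so this kernel is $\kappa^*$. All its free paths are then determined by (10), and hence so is $\mathbf F$.

**Existence.** Solve (10) with the kernel $\kappa^*$ from an arbitrary state $\mathbf x$, and recover the last-period demands from the deadline constraints. Let $\mathbf F\mathbf x$ be the resulting demands in period $0$. This defines a linear map $\mathbf F$.

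System (10) is equivalent to (9), the deadline constraints and $U_t=\sum_ju_j(t)$. These conditions are preserved by a time shift. So the solution from period $1$ onward is the unique square-summable solution for the state reached in period $1$. By induction, the solution is the free path of $\mathbf F$.

Each backlog on this path is a sum of at most $L$ current and later demands, so the state tends to zero. As $\mathbf x$ is arbitrary, $\mathbf F$ is stable. Its kernel is $\Gamma(\kappa^*)=\kappa^*$, so (9) holds with the true unit paths of $\mathbf F$. Finally, $|g^i|\le C\gamma<1$ for small $\eta$. Thus $\mathbf F$ is an MPE. ∎

## A.5. Proof of Proposition 3

With the other demand processes fixed, an agent's expected payment is a convex quadratic function of his own demands. A stationary schedule is therefore an equilibrium if and only if
$$\mathbb E\sum_t\big(U(t)+u_j(t)\big)\zeta(t)=0 \tag{18}$$
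for every agent $j$ and every adapted, square-integrable $\zeta$ on his window with $\sum_t\zeta(t)=0$.

**Uniqueness.** We use the standard monotonicity argument [11]. Given two equilibria, let $\zeta_j$ be the difference between the demands of agent $j$. Subtract the two versions of (18) with $\zeta=\zeta_j$, and sum over the agents who arrive in one period. By stationarity, the result is
$$\mathbb E\Big[\Big(\sum_j\zeta_j(0)\Big)^2+\sum_j\zeta_j(0)^2\Big]=0,$$
where the sums are now over the agents present in period $0$. So the equilibria coincide.

**Existence.** With $W_j$ as in A.2, let
$$w(s,t)=\sum_{j:\ s,t\in W_j}\frac1{|W_j|},\qquad w_a=K\sum_{a<l\le L}\frac{l-a}{l}. \tag{19}$$
These weights form a network:

- Cutting a window at period $0$ only increases its weight, and only affects periods below $L$. This gives (N1).
- We have $w_a\ge K(L-a)^2/(2L)$ for $a<L$. This gives (N2).
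- At most $KL^2$ agents are present at once. This gives (N3).

Moreover,
$$\sum_aa^2w_a=K\sum_{l=1}^L\frac{l(l^2-1)}{12}=k_{\rm ol}^{-2}.$$

For an entry position $i$, let $f$ be uniform on $W_i$ and let $U=(I+\mathcal L)^{-1}f$. Let $\bar U_j$ be the average of $U$ over $W_j$. Define the response to a unit workload of agent $i$ by
$$u_j(t)=\frac{\mathbf 1_{j=i}}{|W_j|}-(U_t-\bar U_j),\qquad t\in W_j .$$
These demands meet the deadlines, and their sum over $j$ is $f-\mathcal LU=U$. Also, $U_t+u_j(t)$ is constant on $W_j$.

Multiply the time shifts of these responses by the corresponding workloads and add them. This gives a stationary schedule. Within the window of $j$, each workload enters $U(t)+u_j(t)$ with a coefficient that is zero before it arrives and constant afterwards. So $U(t)+u_j(t)$ is a martingale on that window. The left side of (18) then equals $\mathbb E\big[(U(T_j)+u_j(T_j))\sum_t\zeta(t)\big]=0$.

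**The bound (2).** By Lemma 2, each response satisfies
$$\sum_j\sum_{t\in W_j}(U_t-\bar U_j)^2=\langle U,\mathcal LU\rangle\le C\gamma .$$
As in Step 4 of A.3, the agents who arrive in one period therefore satisfy
$$\sum_j\sum_t\mathbb E\big[(u_j(t)-d_j/l_j)^2\big]\le C\gamma\sigma^2.$$
Cauchy–Schwarz gives (2). ∎

## A.6. Proof of Proposition 4

Formula (16) also holds for the open-loop responses. So the open-loop case follows from Lemma 2, applied to the network (19).

Now take a stable linear MPE and the unit path $(U,v)$ of an entry position. Here $f$ is the unit mass at that agent's deadline. With the network (11), put
$$U^0=(I+\mathcal L)^{-1}f,\qquad v^0=-\nabla U^0,\qquad B^0_t=1-\sum_{s<t}U^0_s .$$
By (16) and Lemma 2, it suffices to prove
$$\|U-U^0\|\le C\eta\sqrt\gamma,\qquad\|B-B^0\|\le C\eta/\sqrt\gamma. \tag{20}$$

**Demand.** Let $Z=U-U^0$ and $z=\Theta\nabla U+Pv$. Proposition 1 gives $\|\Theta\|+\|P\|\le C\eta$ and $\|b\|_1\le C\eta$. By (15), $\|z\|\le C\eta\sqrt\gamma$.

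System (10) says that $(I+\mathcal L)Z=\nabla^*(b+z)$. Pairing with $Z$ and using (4),
$$\|Z\|_w^2\le2\|b\|_1\|Z\|_\infty+\|z\|\,\|\nabla Z\|\le C\eta\sqrt\gamma\,\|Z\|_w .$$
Hence $\|Z\|_w\le C\eta\sqrt\gamma$, which proves the first bound in (20).

**Backlog.** For a vector $y$ on edges, define
$$(Sy)_t=\sum_{s<t}(\nabla^*y)_s=\sum_{(j,s):\ s<t\le T_j}y_{js}.$$
Each edge contributes to fewer than $L$ periods, so $\|Sy\|\le\sqrt L\,\|y\|_1$. The adjoint is $(S^*h)_{js}=\sum_{s<t\le T_j}h_t$. By Cauchy–Schwarz, $\|S^*h\|^2\le\sum_aa^2w_a\|h\|^2$, so $\|S\|\le1/k_{\rm mp}$.

We have $B_t=1-\sum_{s<t}U_s$ and $Z=\nabla^*(v-v^0)$. Therefore $B-B^0=-S(v-v^0)$. Since $v-v^0=b+z-\nabla Z$,
$$\|B-B^0\|\le C\eta\sqrt L+\frac{C\eta\sqrt\gamma}{k_{\rm mp}}\le\frac{C\eta}{\sqrt\gamma}.$$

This proves (20). The statement about the ratios follows from $k_{\rm ol}/k_{\rm mp}=2\sqrt{L/(L+2)}$. ∎

## A.7. Proof of Proposition 5

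The backlog $B(t+1)$ equals $B(t)-U(t)$ plus an independent centered workload of variance $\sigma^2$. Squaring and using stationarity gives
$$2\,\mathbb E[UB]=\sigma^2+\mathbb E[U^2]. \tag{21}$$
Cauchy–Schwarz yields the inequality in part 1.

For equality, fix $\alpha\in(0,1]$. In each period, let one newly arrived type 2 agent choose his demand so that $U=\alpha B$, and let all other agents clear their backlogs. This defines a stationary schedule with equality in Cauchy–Schwarz. Its demand variance is $\alpha\sigma^2/(2-\alpha)$, which ranges over $(0,\sigma^2]$.

For part 2, the product of the two variances is at least $\sigma^4/4$ for every stationary schedule. In either equilibrium it is at most $(1+C\eta)\sigma^4/4$, by Proposition 4. This proves the comparison. Finally, (21) and Proposition 4 give
$$\mathbb E[(U-kB)^2]=(1-k)\,\mathbb E[U^2]-k\sigma^2+k^2\,\mathbb E[B^2]=O(\eta k\sigma^2).\qquad∎$$
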